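# A Zero–One Law and Its Limits in Incremental Watermark Co-Design for Replay Attack Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cecilia, Wang, Astolfi and Liu co-design a watermark, a controller and an observer for a nonlinear plant. They maximize an incremental detection gain $\beta$ under a bound $\alpha$ on an incremental loss gain, using a local iteration on bilinear matrix inequalities. We determine how far this design can be improved. The optimal value of their matrix-inequality problem is always $0$ or $\alpha$. Two decoupled linear matrix inequalities decide which, and they yield a globally optimal design in closed form. For linear plants, the same law holds for the true gains. Without a quadratic certificate, the value is still $\alpha$ for stabilizable minimum-phase plants that are square, or that are globally Lipschitz if the controller may be dynamic. The Lipschitz condition is sharp. For every $r\in(0,1)$ we construct a contracting, minimum-phase, two-state plant with arbitrarily slow superlinear growth whose optimal value over all globally Lipschitz dynamic controllers is exactly $r\alpha$. All gains are global, that is, taken over inputs of any amplitude. On the robot example of Chen et al., the detection gain rises from below $1.8$ to the optimal value $4$.

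**Index Terms.** Replay attack detection, watermarking, incremental gains, minimum phase, fundamental limits.

## I. Introduction

In a replay attack, an adversary feeds old sensor data to the controller of a cyber-physical system while tampering with the plant. The data are genuine, so an innovation-based detector can miss the attack. A standard defense adds a watermark to the control input [2]. The watermark also disturbs the plant, and its design is therefore posed as a trade-off between detection and control performance.

For linear Gaussian systems, this trade-off is optimized over the watermark covariance in [3]. In [4], the watermark and a dynamic controller are designed jointly by iterating over convex subproblems. A coprime-factorization treatment appears in [5].

Chen et al. [1] give a framework for nonlinear plants. They measure detection by a lower incremental gain of the attacked observer, and performance loss by an upper incremental gain of the controlled plant. Their iterative algorithm increases the first gain, $\beta$, while keeping the second below $\alpha$. They note that their inequalities force $\beta\le\alpha$, and they claim only local optimality. The optimal value is left undetermined.

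We compute this value. Our contributions are as follows.

- For every plant considered in [1], the optimal value of the matrix-inequality problem is $0$ or $\alpha$. In the second case, an explicit design attains $\alpha$ (Theorem 1).
- If a bounded trajectory has the same output as another trajectory that does not converge to it, every admissible design has zero detection gain (Proposition 1). This completes the answer for linear plants (Corollary 1).
- Stabilizable minimum-phase plants have value $\alpha$ if they are square or globally Lipschitz (Theorem 2). The Lipschitz case uses one controller state per input. One such state can beat every static linear design by an arbitrarily large factor (Proposition 2).
- A real trade-off appears once the plant may be non-square and superlinear. We give two-state plants whose optimal value is any prescribed fraction of $\alpha$, although each of their linearizations has value $\alpha$. The bound holds for every globally Lipschitz dynamic controller (Theorem 3).

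Several ingredients are classical. The feedback in Theorem 1 is an incremental form of Kalman's return-difference identity [6]; related contractive designs are in [7]. The observer is an unknown-input observer [8]. Lower gains are studied in [9], and the link between minimum phase and bounding inputs by outputs in [10]. Theorem 2 uses a disturbance observer [11]. The closest earlier result in spirit is the closed-form solution of the linear $\mathcal H_-/\mathcal H_\infty$ fault detection problem [12]. There a single residual filter is optimized, whereas here the two gains belong to different nonlinear loops that share a controller.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|z\|_\tau^2:=\int_0^\tau\|z(t)\|^2dt$. For two trajectories, $\Delta z:=z-z'$. Inputs are measurable and locally bounded. We write $A_x:=\frac{\partial f}{\partial x}(x)$, $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $B^+$ for the pseudoinverse. The letter $c$ denotes positive constants that may change from line to line, and $\sup\emptyset:=0$.

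## II. Preliminaries on Incremental Gains and Contraction

Consider a system with state $\chi$, input $\xi$, output $z$ and possibly a further exogenous input.

**Definition 1** (Incremental gains [1]). The upper gain is the infimum of the $\gamma\ge0$ such that, for some $a\in\mathcal K$,
$$\|\Delta z\|_\tau^2\le\gamma\|\Delta\xi\|_\tau^2+a(\|\Delta\chi(0)\|).\tag{1}$$
The lower gain is the supremum of the $\gamma\ge0$ such that, for some $a\in\mathcal K$,
$$\|\Delta z\|_\tau^2\ge\gamma\|\Delta\xi\|_\tau^2-a(\|\Delta\chi(0)\|).\tag{2}$$
The inequalities must hold for all $\tau$ and all pairs of solutions on $[0,\tau]$ with the same exogenous input.

No amplitude bound is placed on $\xi$. These global gains are the ones that the matrix inequalities of [1] certify. By Young's inequality, an estimate $\|\Delta z\|_\tau\le\sqrt\gamma\|\Delta\xi\|_\tau+c\|\Delta\chi(0)\|$ shows that the upper gain is at most $\gamma$. The lower gain can be bounded from below in the same way.

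**Definition 2** (Contraction). A locally Lipschitz vector field $F$ is *contracting* if there are $c,\lambda>0$ such that any two solutions of $\dot x=F(x)+d$ satisfy
$$\|\Delta x(t)\|\le c\,\mathrm e^{-\lambda t}\|\Delta x(0)\|+c\int_0^t\mathrm e^{-\lambda(t-s)}\|\Delta d(s)\|\,ds.$$

Contraction implies incremental input-to-state stability ($\delta$ISS) [13] and
$$\|\Delta x\|_\tau\le c\big(\|\Delta x(0)\|+\|\Delta d\|_\tau\big).\tag{3}$$
For $F\in\mathcal C^1$, a sufficient condition is $2e^\top P\frac{\partial F}{\partial x}(x)e\le-\epsilon\|e\|^2$ for all $x,e$, with constant $P\succ0$ and $\epsilon>0$.

## III. Problem Formulation

### A. System Description

The plant and observer are those of [1]:
$$\dot x=f(x)+Bu+\omega,\qquad y=Cx+Du+\nu,\tag{4}$$
$$\dot{\hat x}=f(\hat x)+Bu+L(y-\hat y),\qquad\hat y=C\hat x+Du.\tag{5}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $f\in\mathcal C^1$, and $\omega,\nu$ are noises. We allow dynamic controllers
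$$\dot\zeta=h(\hat x,\zeta,v),\qquad u=\kappa(\hat x,\zeta)+v,\qquad v=G\xi,\tag{6}$$
where $\xi$ is the watermark, $G\in\mathbb R^{m\times m}$, $\zeta$ has any finite dimension, and $h,\kappa$ are globally Lipschitz. A *design* is a choice of $(h,\kappa,L,G)$. It is *static linear* if $\zeta$ is absent and $\kappa=-K\hat x$.

Two indices are attached to a design.

- The *detection gain* $\mathcal L^-$ is the lower gain of (5)–(6) from $\xi$ to $\hat y$, with $y$ replaced by an exogenous replayed signal $y^a$.
- The *loss gain* $\mathcal L^+$ is the upper gain of (4), (6) from $\xi$ to $y$. As in [1], it is computed with $\hat x=x$.

A design is *admissible* if the following two conditions hold.

- **(A1)** The error $x-\hat x$ is input-to-state stable with respect to $(\omega,\nu)$, uniformly in $x$.
- **(A2)** The loop (4), (6) with $\hat x=x$ is $\delta$ISS with respect to $v$ and to an additive disturbance in its state equation.

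For static linear designs, this is Assumption 1 of [1]. Condition (A1) holds whenever $x\mapsto f(x)-LCx$ is contracting.

### B. The Co-Design Problem

For a loss budget $\alpha>0$, let
$$\beta^*(\alpha):=\sup\{\mathcal L^-:\ \text{the design is admissible and }\mathcal L^+\le\alpha\}.$$
Let $\beta_{\rm lin}(\alpha)$ be the same supremum over static linear designs. This is the co-design problem of [1, Sec. VI-C].

To solve it, [1] uses quadratic certificates. Write $u=-Ke+G\xi$ and $z=Ce+Du$. The conditions of [1, Propositions 4 and 5, Lemma 3] ask for $P,\Pi,S\succ0$ and $\epsilon>0$ such that, for all $x,e,\xi$,
$$2e^\top P(A_xe+Bu)+\epsilon\|e\|^2\le\alpha\|\xi\|^2-\|z\|^2,\tag{7a}$$
$$2e^\top\Pi(A_xe+Bu-Lz)\le\|z\|^2-\beta\|\xi\|^2,\tag{7b}$$
$$2e^\top S(A_x-LC)e\le-\epsilon\|e\|^2.\tag{7c}$$
In the notation of [1], $P=P_s^{-1}$ and $\Pi=-Q$. The inequalities are affine in $A_x$, so they also hold for the mean Jacobian between two trajectories. Integration then gives admissibility, $\mathcal L^+\le\alpha$ and $\mathcal L^-\ge\beta$.

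Let $\beta_{\rm cert}(\alpha)$ be the supremum of the $\beta\ge0$ for which (7) is feasible in $(K,L,G,P,\Pi,S,\epsilon)$. Algorithm 2 of [1] is a local search for this value. We have $\beta_{\rm cert}\le\beta_{\rm lin}\le\beta^*$, and we address two problems.

- **P1)** What is $\beta_{\rm cert}$, and which design attains it?
- **P2)** What can be gained by dropping the certificate and allowing nonlinear dynamic controllers?

## IV. Bounds Valid for Every Design

The first bound extends the observation in [1, Remark 11] from certificates to true gains.

**Lemma 1.** *Every design satisfies*
$$\mathcal L^-\le\lambda_{\min}(G^\top D^\top DG)\le\lambda_{\max}(G^\top D^\top DG)\le\mathcal L^+.$$
*In particular, $\beta^*(\alpha)\le\alpha$. Moreover, $\mathcal L^->0$ requires $G$ to be invertible and $D$ to have full column rank.*

The second bound shows that unstable zero dynamics cannot be repaired by design.

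**Proposition 1.** *Suppose that the noise-free plant has two trajectories $(x,u)$ and $(x',u')$ on $[0,\infty)$ with the same output, where $x$ is bounded and $\Delta x(t)\not\to0$. Then $\beta^*(\alpha)=0$ for all $\alpha$.*

Appendix A contains both proofs.

From now on, whenever $D$ has full column rank, we replace $u$ by $(D^\top D)^{1/2}u$, so that $D^\top D=I$. This changes none of the three values. Define
$$\bar A_x:=A_x-BD^\top C,\qquad\bar C:=(I-DD^\top)C.$$

## V. Global Solution of the Certified Co-Design Problem

### A. The Zero–One Law

The following theorem answers P1). It needs no bound on $A_x$.

**Theorem 1.** *For any plant (4) and any $\alpha>0$, the following are equivalent.*

1. *$\beta_{\rm cert}(\alpha)>0$.*
2. *$D$ has full column rank, and there are $W,R\succ0$ and $\epsilon>0$ such that, for all $x$,*
$$\bar A_xW+W\bar A_x^\top-BB^\top+W\bar C^\top\bar CW\preceq-\epsilon I,\tag{8a}$$
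$$\bar A_x^\top R+R\bar A_x-2\bar C^\top\bar C\preceq-\epsilon I.\tag{8b}$$
3. *$\beta_{\rm cert}(\alpha)=\alpha$.*

*In that case, the static linear design*
$$K=D^\top C+B^\top W^{-1},\qquad L=BD^\top+R^{-1}\bar C^\top,\qquad G=\sqrt\alpha\,I\tag{9}$$
*is admissible and has $\mathcal L^-=\mathcal L^+=\alpha$. It is therefore optimal among all designs.*

Appendix B contains the proof.

**Remark 1.** After a Schur complement, (8a) is a linear matrix inequality (LMI) in $W$. The two LMIs are decoupled and do not involve $\alpha$. The feedback in (9) makes the output energy no larger than that of the direct term $DG\xi$. The observer has $LD=B$, so its state ignores the watermark and cannot cancel that term.

**Remark 2.** If $K$ and $L$ are fixed, as in [1, Algorithm 1], local search is also unnecessary. With $v=G\xi$ and $Z=(GG^\top)^{-1}$ we have $\|\xi\|^2=v^\top Zv$. For each $\beta>0$, (7a)–(7b) are then LMIs in $(P,\Pi,Z,\epsilon)$, and bisection gives the global optimum.

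### B. Special Case: Linear Systems

For linear plants, the law also holds for the true gains.

**Corollary 1.** *Let $f(x)=Ax$ with $(A,B)$ stabilizable. If $D$ has full column rank and*
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}=n+m\quad\text{whenever }\operatorname{Re}\lambda\ge0,\tag{10}$$
*then $\beta_{\rm cert}=\beta_{\rm lin}=\beta^*=\alpha$. Otherwise all three values are $0$.*

See Appendix C for the proof.

## VI. Plants Without a Quadratic Certificate

We now turn to P2). The next definition keeps the stability properties implied by (8) but drops the quadratic form.

**Definition 3.** The plant is *stabilizable* if $f+B\kappa_0$ is contracting for some globally Lipschitz $\kappa_0$. It is *minimum phase* if $D$ has full column rank and $x\mapsto f(x)-LCx$ is contracting for some $L$ with $LD=B$.

For a square plant ($p=m$), minimum phase means that the zero dynamics $\dot x=f(x)-BD^{-1}Cx$ are contracting.

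### A. Plants That Reach the Ceiling

**Theorem 2.** *Let the plant be stabilizable and minimum phase.*

1. *If $p=m$, take $K=D^{-1}C$, $G=\sqrt\alpha D^{-1}$ and any $L$ satisfying (A1), for instance $L=BD^{-1}$. This design is admissible and has $\mathcal L^-=\mathcal L^+=\alpha$.*
2. *If $f$ is globally Lipschitz, then $\beta^*(\alpha)=\alpha$. The supremum is approached by controllers with $\zeta\in\mathbb R^m$.*

Appendix D contains the proof.

**Remark 3.** The detector of [1] also has a noise floor, whose reduction is set aside in [1, Remark 13]. That floor depends on the design only through $L$. In the square case, it can therefore be minimized separately at no cost in detection gain. Moreover, $\hat y=\sqrt\alpha\,\xi$ identically. Under a replay with lag $T$, the innovation equals the recorded innovation minus $\sqrt\alpha\,(\xi(t)-\xi(t-T))$, with no transient.

Static linear designs do not suffice in the second part of Theorem 2.

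**Proposition 2.** *For every $\varepsilon>0$ there is a stabilizable minimum-phase plant with $n=3$, $m=1$ and smooth, globally Lipschitz $f$ such that, for all $\alpha>0$,*
$$0<\beta_{\rm lin}(\alpha)\le\varepsilon\alpha,\qquad\beta^*(\alpha)=\alpha.$$

See Appendix E for the proof. A related weakness of linear feedback is known in robust stabilization [14].

### B. Plants With an Exact Trade-Off

So far, $\beta^*$ has always been $0$ or $\alpha$. We now show that every intermediate value occurs.

Let $\psi\in\mathcal C^1$ be even and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(s)/s\to\infty$ as $s\to\infty$. This divergence may be arbitrarily slow. The function $\rho(s):=\operatorname{sgn}(s)\psi(s)$ is then $\mathcal C^1$ and nondecreasing. For $\eta>0$, consider
$$\dot x_1=-x_1+\psi(x_2),\qquad\dot x_2=-x_2-\rho(x_2)+u,\qquad y=\begin{bmatrix}u\\\eta x_1\end{bmatrix}.\tag{11}$$
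For $\psi(s)=s^2$, one may read $x_2$ as the speed of a body with quadratic drag and $x_1$ as a filtered measurement of dynamic pressure.

**Theorem 3.** *The plant (11) is contracting, stabilizable and minimum phase. Every design (5)–(6), admissible or not, satisfies*
$$\mathcal L^+\ge(1+\eta^2)\,\mathcal L^-.\tag{12}$$
*For every $\alpha>0$,*
$$\beta^*(\alpha)=\beta_{\rm lin}(\alpha)=\frac{\alpha}{1+\eta^2},\qquad\beta_{\rm cert}(\alpha)=0,$$
*and the optimum is attained with $K=0$. Every linearization of (11) has value $\alpha$.*

Appendix F contains the proof.

The mechanism is rectification. In a globally Lipschitz plant, feedback can remove the slow part of a watermark, and the fast part barely moves the state. In (11), a watermark that is both fast and large drives $x_1$ toward its mean absolute value. It alternates too quickly for a Lipschitz controller to cancel through $x_1$ or $\zeta$, while $x_2$ stays too small to be of use.

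**Remark 4.** Theorem 3 shows that the Lipschitz hypothesis in Theorem 2 cannot be replaced by any superlinear growth bound of this kind. Its proof uses large watermarks. If $|\xi|\le1$ is imposed, the same proof gives (12) up to a factor $1-o(1)$ as $|G|\to\infty$, for fixed $h$ and $\kappa$. We make no claim at a fixed amplitude.

## VII. Numerical Example

We revisit the single-link robot of [1, Sec. VIII]. With the parameters given there,
$$f(x)=\begin{bmatrix}x_2\\-2x_1-0.4905\cos x_1-3.5x_2+x_3\\x_4\\\frac43x_1-\frac12x_3-\frac23x_4\end{bmatrix},\qquad B=\mathbf e_4,\qquad C=\mathbf e_1^\top.$$
The feedthrough is printed in [1] as $[1\ 0\ 0\ 0]^\top$. The plant has one input and one output, so we read it as $D=1$.

The zero dynamics have Jacobian $\bar A_x=A_0+0.4905\sin(x_1)\,\mathbf e_2\mathbf e_1^\top$, with $A_0$ constant. The characteristic polynomial of $A_0$ is $ab-\frac13$, where
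$$a(s)=s^2+3.5s+2,\qquad b(s)=s^2+\tfrac23s+\tfrac12.$$
On the imaginary axis, $|a|\ge2$ and $|b|^2\ge14/81>0.4^2$. Both polynomials are Hurwitz and $|ab|>\frac13$ there, so $A_0$ is Hurwitz by Rouché's theorem. On the same axis,
$$|\mathbf e_1^\top(sI-A_0)^{-1}\mathbf e_2|=\Big|a-\frac1{3b}\Big|^{-1}\le\frac67<1.$$
The strict bounded real lemma [15] therefore gives $P\succ0$ with
$$A_0^\top P+PA_0+P\mathbf e_2\mathbf e_2^\top P+\mathbf e_1\mathbf e_1^\top\prec0.$$
Hence $\bar A_x^\top P+P\bar A_x\preceq-\epsilon I$ for all $x$. Since $\bar C=0$, Theorems 1 and 2 both apply.

For $\alpha=4$, the designs compare as follows. The bounds in the first two rows come from Lemma 1.

| Design | $G$ | Detection gain |
|---|---|---|
| Initial design of [1] | $1$ | at most $1$ |
| Algorithm 2 of [1], 30 iterations | $1.33$ | below $1.8$ |
| $K=C$, any $L$ satisfying (A1) | $2$ | $4$, globally optimal |

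## VIII. Conclusion

The certified co-design problem of [1] contains no trade-off: its value is $0$ or $\alpha$, and the optimal design is explicit. The value $\alpha$ persists for stabilizable minimum-phase plants that are square, or globally Lipschitz with dynamic control. Non-square plants with superlinear growth can have any intermediate value. These results concern the two global gains only. Constraints on watermark amplitude, on regulation quality, or on the noise floor of non-square plants lead to different problems, which we have not solved.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* In either loop, compare a constant watermark $\xi$ with the zero watermark, from the same initial state. States are continuous, so the output difference tends to $DG\xi$ as $t\to0$. Divide (1) and (2) by $\tau$ and let $\tau\to0$. ∎

*Proposition 1.* Suppose that an admissible design has $\mathcal L^->0$. Then $G$ is invertible. Define
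$$\dot\zeta=h\big(x,\zeta,u-\kappa(x,\zeta)\big),\qquad\zeta(0)=0,\qquad v=u-\kappa(x,\zeta),$$
and define $\zeta',v'$ in the same way from $(x',u')$. These signals exist for all time because $h$ and $\kappa$ are globally Lipschitz.

Let $y^a$ be the common output. Both $\chi=(x,\zeta)$ and $\chi'=(x',\zeta')$ solve the attacked system (5)–(6) with $\hat y=y^a$. Hence (2) gives $\Delta v\in L_2[0,\infty)$.

They also solve the noise-free state feedback loop, which we write as $\dot\chi=\Phi(\chi,v)$. The signal $d:=\Phi(\chi,v')-\Phi(\chi,v)$ satisfies $\|d\|\le c\|\Delta v\|$, so $d\in L_2$. The solution of $\dot r=-r+d$, $r(0)=0$, is therefore bounded and tends to $0$. Moreover,
$$\frac{d}{dt}(\chi+r)=\Phi(\chi+r,v')+\tilde d,\qquad\tilde d:=\Phi(\chi,v')-\Phi(\chi+r,v')-r.$$
Since $x$ is bounded, $f$ is $\mathcal C^1$ and $h,\kappa$ are Lipschitz, we have $\|\tilde d\|\le c\|r\|\to0$.

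Thus $\chi+r$ and $\chi'$ solve the same time-invariant $\delta$ISS system, with inputs whose difference is bounded and tends to $0$. It follows that $\chi+r-\chi'\to0$. This contradicts $\Delta x\not\to0$. ∎

### B. Proof of Theorem 1

The implication 3 ⇒ 1 is immediate. When $D^\top D=I$, put $w:=u+D^\top Ce$ and $\bar K:=K-D^\top C$. Since $D^\top\bar C=0$,
$$w=G\xi-\bar Ke,\qquad A_xe+Bu=\bar A_xe+Bw,$$
$$z=Dw+\bar Ce,\qquad\|z\|^2=\|w\|^2+\|\bar Ce\|^2.$$
All constants below are independent of $x$.

*1 ⇒ 2.* Let (7) hold with $\beta>0$. By Lemma 1, $G$ is invertible and $D$ has full column rank. Setting $\xi=0$ in (7a) gives
$$2e^\top P\bar A_xe\le-\epsilon\|e\|^2+2e^\top PB\bar Ke.\tag{B.1}$$
Young's inequality can be applied to the last term in two ways. For some $c_0>0$,
$$2e^\top P\bar A_xe\le-\tfrac\epsilon2\|e\|^2+c_0\|B^\top Pe\|^2,\tag{B.2}$$
$$2e^\top P\bar A_xe\le-\tfrac\epsilon2\|e\|^2+c_0\|\bar Ke\|^2.\tag{B.3}$$

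Choose $\lambda\ge c_0$ with $\lambda\epsilon/2\ge1+\|\bar C\|^2$, and put $P_1=\lambda P$. By (B.2),
$$2e^\top P_1\bar A_xe-\|B^\top P_1e\|^2+\|\bar Ce\|^2\le-\|e\|^2.$$
Congruence with $W=P_1^{-1}$ gives (8a).

Next set $\xi=G^{-1}\bar Ke$ in (7b). Then $w=0$ and $z=\bar Ce$, so
$$2e^\top\Pi\bar A_xe\le c\|e\|\|\bar Ce\|-\beta\|G\|^{-2}\|\bar Ke\|^2.$$
Add $\delta$ times (B.3), where $\delta=\beta/(c_0\|G\|^2)$. The terms in $\bar Ke$ cancel. With $R_1=\Pi+\delta P$ and $\epsilon_1=\delta\epsilon/2$, we obtain
$$2e^\top R_1\bar A_xe\le-\epsilon_1\|e\|^2+c\|e\|\|\bar Ce\|.\tag{B.4}$$
The right side is at most $-\frac{\epsilon_1}2\|e\|^2+c_1\|\bar Ce\|^2$ for some $c_1>0$. Hence $R=2R_1/c_1$ satisfies (8b).

*2 ⇒ 3.* Take the design (9) and $P=W^{-1}$. Then $w+B^\top Pe=\sqrt\alpha\,\xi$. Completing the square and using (8a),
$$\begin{aligned}2e^\top P(\bar A_xe+Bw)+\|z\|^2&=\|w+B^\top Pe\|^2+2e^\top P\bar A_xe-\|B^\top Pe\|^2+\|\bar Ce\|^2\\&\le\alpha\|\xi\|^2-\epsilon\|Pe\|^2.\end{aligned}$$
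This is (7a), with a new $\epsilon$.

We have $LD=B$ and $A_x-LC=\bar A_x-R^{-1}\bar C^\top\bar C$. Hence (8b) is (7c) with $S=R$.

Finally, $A_xe+Bu-Lz=(A_x-LC)e$. With $\Pi=\lambda R$, the left side of (7b) is therefore at most $-\lambda\epsilon\|e\|^2$. Since $z=\sqrt\alpha D\xi+(C-DK)e$, for each $\delta\in(0,1)$ we have
$$\|z\|^2\ge(1-\delta)\alpha\|\xi\|^2-\delta^{-1}\|C-DK\|^2\|e\|^2.$$
Thus (7b) holds with $\beta=(1-\delta)\alpha$ once $\lambda$ is large.

The same design is therefore certified for every $\beta<\alpha$, which gives $\mathcal L^-\ge\alpha\ge\mathcal L^+$. Lemma 1 gives equality and optimality. ∎

### C. Proof of Corollary 1

If $D$ does not have full column rank, Lemma 1 gives $\beta^*=0$. Otherwise, a vector $(e,u)$ lies in the kernel of the matrix in (10) exactly when
$$u=-D^\top Ce,\qquad\bar Ce=0,\qquad\bar Ae=\lambda e.$$
So (10) says that $(\bar A,\bar C)$ is detectable.

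Suppose that (10) holds. Choose $\bar K$ and $\bar L$ such that $\bar A-B\bar K$ and $\bar A-\bar L\bar C$ are Hurwitz. Their Lyapunov inequalities give (B.1) and (B.4). These imply (8) as in Appendix B, and Theorem 1 applies.

Suppose that (10) fails. Take a nonzero kernel vector with $\operatorname{Re}\lambda\ge0$; it has $e\ne0$. The real and imaginary parts of $(e,u)\mathrm e^{\lambda t}$ are trajectories with zero output. The state of at least one of them does not tend to $0$. Apply Proposition 1 to the zero trajectory and this one. ∎

### D. Proof of Theorem 2

*Part 1.* The closed-loop vector field is $f(x)-BD^{-1}Cx$, which is contracting. So (A2) holds. The outputs of the two loops are $y=\sqrt\alpha\,\xi+\nu$ and $\hat y=\sqrt\alpha\,\xi$, whatever $L$ is. Both gains equal $\alpha$.

*Part 2.* Take $\kappa_0$ and $L$ from Definition 3. The field $F:=f+B\kappa_0$ is contracting and globally Lipschitz. For $\mu,g>0$, use $G=gI$ and
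$$\theta:=\zeta+B^+\hat x,\qquad\dot\zeta=-\theta-B^+F(\hat x),\qquad u=\kappa_0(\hat x)-\mu\theta+v.$$
This controller has the form (6), and (A1) holds.

With $\hat x=x$, $w:=v-\mu\theta$ and the orthogonal projection $E:=B^+B$, the loop becomes
$$\dot\theta=-\theta+Ew+B^+\omega,\qquad\dot x=F(x)+Bw+\omega.$$
A stable linear system drives a contracting one, so (A2) holds.

*Loss gain.* Consider two solutions with the same noise and initial distance $\varrho$. The transfer matrices from $\Delta v$ to $\Delta\theta$ and to $\Delta w$ are
$$\frac1{s+1+\mu}E\qquad\text{and}\qquad(I-E)+\frac{s+1}{s+1+\mu}E.$$
Therefore
$$\|\Delta\theta\|_\tau\le\mu^{-1}\|\Delta v\|_\tau+c_\mu\varrho,\qquad\|\Delta w\|_\tau\le\|\Delta v\|_\tau+c_\mu\varrho.$$
Only constants written $c_\mu$ depend on $\mu$.

Put $\check x:=x'+B\Delta\theta$. Since $BE=B$,
$$\dot{\check x}=F(\check x)+Bw+\omega+d,\qquad d:=F(x')-F(\check x)-B\Delta\theta.$$
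The global Lipschitz property gives $\|d\|\le c\|\Delta\theta\|$. Applying (3) to $x$ and $\check x$ yields $\|\Delta x\|_\tau\le c\|\Delta\theta\|_\tau+c\varrho$.

Now $\Delta y=D\Delta w+C\Delta x+D(\kappa_0(x)-\kappa_0(x'))$ and $D^\top D=I$. For some $c_2$ independent of $\mu$ and $g$,
$$\|\Delta y\|_\tau\le(1+c_2/\mu)\|\Delta v\|_\tau+c_\mu\varrho.$$
The choice $g=\sqrt\alpha/(1+c_2/\mu)$ gives $\mathcal L^+\le\alpha$.

*Detection gain.* Because $LD=B$, the attacked system is
$$\dot{\hat x}=f(\hat x)-LC\hat x+Ly^a,\qquad\dot\zeta=-\zeta-B^+(\hat x+F(\hat x)).$$
It does not depend on $\xi$, and (3) gives $\|\Delta\hat x\|_\tau+\|\Delta\zeta\|_\tau\le c\varrho$. Hence $\|\Delta\hat y\|_\tau\ge g\|\Delta\xi\|_\tau-c_\mu\varrho$, and $\mathcal L^-\ge g^2$. Let $\mu\to\infty$ and use Lemma 1. ∎

### E. Proof of Proposition 2

Let $|\cdot|_\infty$ be the maximum norm on $\mathbb R^3$. Mollify $\frac45\min\{3.75,\max\{3.9-|x|_\infty,0\}\}$ at radius $0.05$. The result is a smooth function $\phi$ that is $\frac45$-Lipschitz in this norm, has $\phi(0)=3$, and vanishes for $|x|_\infty\ge4$.

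For $i=1,2,3$, put $p_i=20i\,\mathbf 1$ and $d_i=6\mathbf e_i-2\cdot\mathbf 1$. Then $\sum_id_i=0$, $|d_i|_\infty=4$ and $\|d_i\|^2=24$. Consider
$$\dot x=-x+\Psi(x)+\mathbf 1u,\qquad y=\begin{bmatrix}u\\\eta x\end{bmatrix},\qquad\Psi(x)=\sum_{i=1}^3(2\mathbf e_i-\mathbf 1)\,\phi(x-p_i-d_i).$$
The three terms of $\Psi$ have disjoint supports. Hence $\Psi$ is $\frac45$-Lipschitz in the maximum norm, and $f$ is contracting.

The gain $L=BD^\top$ has $LD=B$ and $LC=0$, so the plant is stabilizable and minimum phase. Theorem 2 gives $\beta^*=\alpha$. With this $L$, $K=0$ and small $G\ne0$, we have $\mathcal L^-=G^2$ and, by (3), $\mathcal L^+\le\alpha$. Thus $\beta_{\rm lin}>0$.

By the contraction mapping theorem, each constant $u$ has a unique equilibrium $\bar x(u)$, and it depends continuously on $u$. Substitution shows that
$$\bar x(20i)=p_i,\qquad\bar x(20i+1)=p_i+d_i.$$

Take a static linear design with $G\ne0$ and $\mathcal L^+\le\alpha$. The point $\bar x(u)$ is a closed-loop equilibrium for the constant signal $v(u)=u+K\bar x(u)$. Apply (1) to two equilibria and let $\tau\to\infty$:
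$$G^2\big(|\Delta u|^2+\eta^2\|\Delta\bar x\|^2\big)\le\alpha|\Delta v|^2.\tag{E.1}$$
The continuous map $u\mapsto v(u)$ is therefore injective, hence monotone.

Its three increments $v(20i+1)-v(20i)=1+Kd_i$ have the same sign and sum to $3$. One of them lies in $(0,1]$. Lemma 1 and (E.1) now give
$$\mathcal L^-\le G^2\le\frac{\alpha}{1+24\eta^2}.$$
Choose $\eta$ large. ∎

### F. Proof of Theorem 3

*Step 1: Structure.* Add a disturbance $d$ to (11) and let $V=|\Delta x_1|+|\Delta x_2|$. Since $\rho$ is nondecreasing and $\psi=|\rho|$,
$$\operatorname{sgn}(\Delta x_2)\,\Delta\rho=|\Delta\rho|\ge|\Delta\psi|.$$
Hence, almost everywhere,
$$\dot V\le-V+|\Delta u|+|\Delta d_1|+|\Delta d_2|.\tag{F.1}$$
So $f$ is contracting. The gain $L=BD^\top$ has $LD=B$ and $LC=0$, so the plant is stabilizable and minimum phase. Each $\bar A_x=A_x$ is triangular and Hurwitz. By Corollary 1, each linearization has value $\alpha$.

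*Step 2: Attainment.* Take this $L$, $K=0$ and $G^2=\alpha/(1+\eta^2)$. The design is admissible. By (F.1), $\|\Delta x_1\|_\tau\le\|\Delta u\|_\tau+V(0)$, so $\mathcal L^+\le(1+\eta^2)G^2=\alpha$. The first component of $\hat y$ is $G\xi$, so $\mathcal L^-\ge G^2$.

*Step 3: A test watermark.* Now take any design. If $G=0$, then $\mathcal L^-=0$ and (12) is trivial, so let $G\ne0$.

Fix $\tau>2$ and an integer $N\ge1$. Let $q$ alternate between $1$ and $-1$ on $2N$ equal subintervals of $[0,\tau]$. For $U\ge1$, apply $\xi=Uq/G$ to the noise-free loop with $\hat x=x$, starting from $(x,\zeta)=0$.

Below, $c$ may depend on $\tau,h,\kappa$ but not on $U$ or $N$. The symbol $o(\cdot)$ refers to $U\to\infty$ with $\tau,N$ fixed, uniformly on $[0,\tau]$.

Comparing with the zero solution of the plant in (F.1) gives $\frac d{dt}(|x_1|+|x_2|)\le|u|$. The Lipschitz property of the controller gives
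$$|u|+\|\dot\zeta\|\le c\big(U+|x_1|+|x_2|+\|\zeta\|\big).$$
By Gronwall's inequality, the solution exists on $[0,\tau]$. For some $c_3$ independent of $U$ and $N$,
$$|x_1|+\|\zeta\|+\|\dot\zeta\|+|u|\le c_3U.$$

Let $a_U:=\max\{s\ge0:\psi(s)\le c_3U\}$. Since $|x_2|$ decreases whenever it exceeds $a_U$, we have $|x_2|\le a_U$ and $\psi(x_2)\le c_3U$ throughout. Superlinear growth gives $a_U=o(U)$. Consequently,
$$|x_2|=o(U),\qquad|\dot x_1|\le2c_3U.\tag{F.2}$$

*Step 4: The controller cannot cancel the watermark.* Let $k(t):=\kappa\big((x_1(t),0),\zeta(t)\big)$. Step 3 gives
$$u=Uq+k+o(U),\qquad|k|+|\dot k|\le cU\quad\text{a.e.}$$
The primitive $\int_0^tq$ is bounded by $\tau/(2N)$. For $\varphi(s)=1$ or $\varphi(s)=\mathrm e^s$, integration by parts gives $|\int_0^t\varphi qk\,ds|\le cU/N$. Since $q^2=1$,
$$\int_0^t\varphi\,q\,u\,ds\ge U\Big(\int_0^t\varphi\,ds-\frac cN-o(1)\Big).\tag{F.3}$$
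With $\varphi=1$ and $t=\tau$, the Cauchy–Schwarz inequality yields
$$\|u\|_\tau\ge U\big(\sqrt\tau-c/N-o(1)\big).\tag{F.4}$$

*Step 5: The plant rectifies the watermark.* We have $\psi(x_2)\ge q\rho(x_2)$ and $\rho(x_2)=u-x_2-\dot x_2$. Therefore
$$\mathrm e^tx_1(t)=\int_0^t\mathrm e^s\psi(x_2)\,ds\ge\int_0^t\mathrm e^sq\,u\,ds-\int_0^tq\,\frac d{ds}(\mathrm e^sx_2)\,ds.$$
The signal $q$ is constant on each of at most $2N$ intervals. The last integral is thus at most $4N\mathrm e^\tau a_U=o(U)$ in absolute value. By (F.3),
$$x_1(t)\ge U\big(1-\mathrm e^{-t}-c/N-o(1)\big).\tag{F.5}$$

*Step 6: Conclusion.* Let $y'$ be the output for $\xi'=0$ from the same initial state. It exists on $[0,\tau]$ by the same Gronwall bound, and it does not depend on $U$ or $N$. If $\gamma$ satisfies (1), then
$$\|y-y'\|_\tau^2\le\gamma U^2\tau/G^2.$$
Divide by $U^2$, let $U\to\infty$, and then let $N\to\infty$. By (F.4) and (F.5),
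$$\frac{\gamma\tau}{G^2}\ge\tau+\eta^2\int_0^\tau(1-\mathrm e^{-t})^2dt\ge\tau+\eta^2(\tau-2).$$
Letting $\tau\to\infty$ gives $\mathcal L^+\ge(1+\eta^2)G^2$. Lemma 1 gives $\mathcal L^-\le G^2$, which proves (12).

Together with Step 2, this shows that $\beta^*=\beta_{\rm lin}=\alpha/(1+\eta^2)$. Finally, $\beta_{\rm cert}\le\beta^*<\alpha$, so $\beta_{\rm cert}=0$ by Theorem 1. ∎
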